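\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,amscd}
\usepackage{enumitem}
\usepackage[square,numbers,sort&compress]{natbib}

\DeclareMathOperator{\doop}{do}
\newcommand{\nulli}{\varnothing}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}

\title{Causal Consistency of Equilibrium Models\\ without a Fixed-Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with feedback can be described by its evolution in time or by its state of rest.
Rubenstein et al.\ (2017) used Banach's fixed-point theorem to show that, for a linear contraction driven by constant noise, the two descriptions agree under interventions: one Structural Equation Model (SEM) is an \emph{exact transformation} of the other.
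We derive this from symmetry.
An SEM has only one solution and the equations are unchanged by a shift in time, so the solution is constant and its value solves the equilibrium model.
This argument needs neither a norm nor linearity.
A second argument of a few lines, using one inequality and no series or fixed-point theorem, removes the need to assume uniqueness and covers every trajectory of the process.
\end{abstract}

\section{INTRODUCTION}

Many systems settle faster than we can observe them.
For instance, two adjoining rooms exchange heat through their common wall, and a detailed model would say how the present temperature of each affects that of the other a moment later.
If we read the thermometers only once, we may prefer a model with two variables, each a cause of the other.
To use this cyclic model for causal reasoning, we need to know that it predicts correctly what happens when one room is held at a fixed temperature.

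Rubenstein et al.~\citep{rubenstein} formalised such agreement by the notion of an exact transformation between Structural Equation Models (SEMs).
Their results on causal consistency, marginalisation and averaging (Theorems~6 and 9--11 there) are obtained by unfolding definitions and substituting equations.
The result that needs a further argument, and which we regard as their main theorem, is Theorem~12: the equilibrium model of a contracting linear process is an exact transformation of that process.

The study of such equilibria goes back at least to Fisher~\citep{fisher}; see also~\citep{lacerda,mooij}.
In discrete time, the causal modelling literature usually constructs them in one of two ways:
\begin{itemize}[noitemsep]
\item[(a)] By showing that the intervened update is a contraction and applying Banach's fixed-point theorem. This is the route of \citep[Appendix~D]{rubenstein}, where it takes three lemmata, and of recent work on non-linear models~\citep{saha,sethuraman}.
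\item[(b)] By unrolling the recursion and summing a geometric series of matrices, under a stability condition for each intervention~\citep{hyttinen}.
\end{itemize}
Both obtain the equilibrium from a limiting process.
We avoid this by treating the solutions of the equilibrium model as constant trajectories and asking how any other trajectory can differ from them.

The ingredients have precedents.
Self-loops are removed by rescaling in \citep[Section~1.2.1]{lacerda}.
Passing from the equilibrium model back to the dynamics appears, in continuous time, in \citep[Proposition~1]{bongers}, and models are compared one noise value at a time in~\citep{beckers}.
It is folklore that a unique solution inherits the symmetries of its equations, and subtracting an equilibrium is a standard device for linear systems.
Our contribution is to show that these suffice for the theorem; we are not aware of an earlier derivation of exactness from time symmetry.

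Sections~\ref{sec:sems} and~\ref{sec:transformations} recall the definitions.
In Section~\ref{sec:stationary} we state the theorem and give the two arguments, which are independent of each other and use no result of~\citep{rubenstein}.
Section~\ref{sec:discussion} compares them with (a) and (b).

\section{STRUCTURAL EQUATION MODELS}\label{sec:sems}

We work in the framework of~\citep{rubenstein}, which allows cycles, dependent noise and restricted sets of interventions.

\begin{definition}[Structural Equation Model]\label{def:sem}
An SEM $\M_X=(\mathcal{S}_X,\I_X,\PP_E)$ for a family of variables $X=(X_k)_k$ with state space $\X$ consists of
\begin{itemize}[noitemsep]
\item a set $\mathcal{S}_X$ of equations $X_k=f_k(X,E_k)$, one for each variable;
\item a set $\I_X$ of perfect interventions, each of which replaces some of these equations by equations $X_k=c_k$, including the null-intervention $\nulli$ which replaces none;
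\item a distribution $\PP_E$ for the noise $E=(E_k)_k$.
\end{itemize}
It is required that, almost surely, the equations have exactly one solution in $\X$ under each $i\in\I_X$.
\end{definition}

The solution is understood to be measurable in the noise, and its distribution is written $\PP_X^{\doop(i)}$.
Interventions are ordered by extension: $i\leq_X j$ if $j$ makes every assignment that $i$ makes.

\section{TRANSFORMATIONS BETWEEN SEMS}\label{sec:transformations}

A measurable map $\tau:\X\to\mathcal{Y}$ carries each distribution $\PP$ on $\X$ to its push-forward $\tau(\PP)$.
Exactness asks that a second model reproduce the distributions obtained in this way.

\begin{definition}[Exact transformation~\citep{rubenstein}]\label{def:exact}
An SEM $\M_Y$ is an \emph{exact $\tau$-transformation} of $\M_X$ if some surjective order-preserving map $\omega:\I_X\to\I_Y$ satisfies
\begin{equation}\label{eq:exact}
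\tau\big(\PP_X^{\doop(i)}\big)=\PP_Y^{\doop(\omega(i))}\qquad\text{for all } i\in\I_X.
\end{equation}
\end{definition}

The causal meaning of this definition is given by the following statement, which is Theorem~6 of~\citep{rubenstein}.
We do not use it later and record it for completeness (cf.\ Appendix~\ref{app:consistency}).

\begin{theorem}[Causal consistency]\label{thm:consistency}
For $\tau$ and $\omega$ as in Definition~\ref{def:exact} and any $i\leq_X j$, the diagram
\[
\begin{CD}
\PP_X^{\doop(\nulli)} @>>> \PP_X^{\doop(i)} @>>> \PP_X^{\doop(j)}\\
@V{\tau}VV @V{\tau}VV @V{\tau}VV\\
\PP_Y^{\doop(\nulli)} @>>> \PP_Y^{\doop(\omega(i))} @>>> \PP_Y^{\doop(\omega(j))}
\end{CD}
\]
commutes, i.\,e.\ each horizontal arrow extends an intervention and each vertical arrow is a push-forward.
\end{theorem}

\section{EQUILIBRIA OF DYNAMICAL PROCESSES}\label{sec:stationary}

\subsection{THE PROCESS AND ITS EQUILIBRIUM MODEL}\label{sec:models}

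Let $A$ be a real $n\times n$ matrix and let $\PP$ be any distribution on $\R^n$.
The process $\M_X$ and the equilibrium model $\M_Y$ have the equations
\begin{align*}
\mathcal{S}_X:\quad & X_{t+1}=AX_t+E && (t\in\Z), && E\sim\PP,\\
\mathcal{S}_Y:\quad & Y^k=\frac{\sum_{l\neq k}A_{kl}Y^l+F^k}{1-A_{kk}} && (1\leq k\leq n), && F\sim\PP.
\end{align*}
In both models the interventions are labelled by all pairs $(J,c)$, where $J\subseteq\{1,\dots,n\}$ and $c\in\R^n$ vanishes outside $J$.
For each $k\in J$, the intervention sets $X_t^k=c^k$ at all times in $\M_X$, and sets $Y^k=c^k$ in $\M_Y$.
The transformation is
\[
\tau(x)=\lim_{t\to\infty}x_t,
\]
and we call it well-defined under an intervention if the solution of $\M_X$ converges.
We call $A$ a \emph{contraction} if $\|Av\|\leq q\|v\|$ for all $v$ and some $0\leq q<1$.
The norm may be Euclidean, or any other norm that does not increase when coordinates are set to zero.\footnote{No norm is named in~\citep{rubenstein}, but the proof of Lemma~14 there uses this property. Example~\ref{ex:norm} shows that it cannot be omitted.}

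\begin{theorem}[Theorem~12 of~\citep{rubenstein}]\label{thm:main}
Let $\M_X$ be an SEM of the above form in which $A$ is a contraction.
Then $\tau$ is well-defined under every intervention, and $\M_Y$ is an exact $\tau$-transformation of $\M_X$.
\end{theorem}

The state space $\X\subseteq(\R^n)^\Z$ is left implicit in~\citep{rubenstein}.
Section~\ref{sec:symmetry} proves the theorem for state spaces that treat all times alike, and Section~\ref{sec:transients} proves it with no condition on the state space.

Both proofs take $\omega$ to be the map that preserves the label $(J,c)$.
It is bijective, and it preserves order because in either model $(J,c)\leq(J',c')$ means that $J\subseteq J'$ and that $c'$ agrees with $c$ on $J$.

Both also use the following form of the equations.
Fix $(J,c)$ and a common value $e$ of $E$ and $F$.
Let $P$ be the matrix that sets the coordinates in $J$ to zero, and put $g(v)=P(Av+e)+c$.
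The intervened equations of $\M_X$ are
\begin{equation}\label{eq:X}
x_{t+1}=g(x_t)\qquad(t\in\Z),
\end{equation}
and we call any sequence satisfying them a \emph{trajectory}.
Provided that no $A_{kk}$ equals $1$, the intervened equations of $\M_Y$ are equivalent to
\begin{equation}\label{eq:Y}
y=g(y):
\end{equation}
for each $k\notin J$, multiply the $k$th equation by $1-A_{kk}$ and add $A_{kk}y^k$ to both sides.
\emph{The solutions of $\M_Y$ are thus the values of the constant trajectories.}
A contraction meets the proviso: if $u$ is the $k$th standard basis vector, setting the other coordinates of $Au$ to zero leaves $A_{kk}u$, so $|A_{kk}|\leq q$.

\subsection{EXACTNESS FROM TIME SYMMETRY}\label{sec:symmetry}

Call $\X$ \emph{time-homogeneous} if it contains the constant sequences and is closed under the shift $(x_t)_t\mapsto(x_{t+1})_t$.
The spaces of all sequences, of convergent sequences and of bounded sequences are examples.
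On any such space, the hypothesis that $\M_X$ is an SEM already forces exactness.

\begin{theorem}[Exactness from time symmetry]\label{thm:symmetry}
Let $\M_X$ be an SEM on a time-homogeneous state space, and let $A_{kk}\neq1$ for all $k$.
Then $\tau$ is well-defined under every intervention, $\M_Y$ is an SEM, and $\M_Y$ is an exact $\tau$-transformation of $\M_X$.
\end{theorem}

\begin{proof}
Fix an intervention and a noise value for which \eqref{eq:X} has exactly one solution $x\in\X$.
The shift of $x$ is also a solution in $\X$, so it equals $x$.
Hence $x$ is constant, and $\tau(x)=x_0$ exists and solves \eqref{eq:Y}.
It is the only solution of \eqref{eq:Y}, since another would give a second constant trajectory.
So when $F=E$, the unique solution of $\M_Y$ is almost surely $X_0=\tau(X)$, which gives \eqref{eq:exact}.
\end{proof}

The form of $g$ played no part.
The same proof therefore applies to any process $X_{t+1}^k=f_k(X_t,E^k)$ and its equilibrium model $Y^k=f_k(Y,F^k)$.

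\subsection{CONTRACTIONS AND ARBITRARY TRAJECTORIES}\label{sec:transients}

A process with an infinite past may have many trajectories (cf.\ Example~\ref{ex:many}).
One may therefore ask whether every contraction gives an SEM on some time-homogeneous space, and what becomes of the trajectories outside that space, which the proof in~\citep{rubenstein} also covers.
One inequality answers both questions.

\begin{theorem}[Exactness for every trajectory]\label{thm:transients}
Let $A$ be a contraction. For every intervention and every $e\in\R^n$:
\begin{itemize}[noitemsep]
\item[(i)] the equations of $\M_Y$ have exactly one solution $y$, which is an affine function of $e$;
\item[(ii)] every trajectory converges to $y$ as $t\to\infty$;
\item[(iii)] the constant sequence with value $y$ is the only bounded trajectory.
\end{itemize}
Consequently $\M_Y$ is an SEM, $\M_X$ is an SEM on the bounded sequences, and Theorem~\ref{thm:main} holds for every state space.
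\end{theorem}

\begin{proof}
Since $\|PAv\|\leq\|Av\|\leq q\|v\|$, the square matrix $I-PA$ has trivial kernel and so is invertible.
Thus \eqref{eq:Y} has the unique solution $y=(I-PA)^{-1}(Pe+c)$, proving~(i).
For any trajectory $x$, subtracting \eqref{eq:Y} from \eqref{eq:X} gives $x_{t+1}-y=PA(x_t-y)$, and hence
\[
\|x_t-y\|\leq q^{\,t-s}\,\|x_s-y\|\qquad(s<t).
\]
Letting $t\to\infty$ proves~(ii).
For bounded $x$, letting $s\to-\infty$ proves~(iii).
By~(ii), $\tau(X)=Y$ when $F=E$, whichever trajectory $X$ is, and \eqref{eq:exact} follows.
\end{proof}

This is by itself a complete proof of Theorem~\ref{thm:main}, and it does not assume that either model is uniquely solvable.
In particular, \eqref{eq:exact} remains true if the trajectory is selected by an arbitrary random rule, which may depend on the noise and on the intervention.

\subsection{WHAT CAN GO WRONG WITHOUT THE HYPOTHESES?}\label{sec:wrong}

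The first example explains why we have been explicit about the state space.

\begin{example}\label{ex:many}
Let $n=1$ and $A=1/2$.
Without intervention, $x_t=2e+\lambda2^{-t}$ is a trajectory for every $\lambda\in\R$.
So $\M_X$, though acyclic, does not satisfy Definition~\ref{def:sem} on the space of all sequences.
Only $\lambda=0$ gives a bounded trajectory, and every $\lambda$ gives the limit $2e$.
\end{example}

Without contraction, an exact transformation may describe an unstable equilibrium.

\begin{example}\label{ex:unstable}
Let $n=1$ and $A=2$.
Without intervention the trajectories are $x_t=-e+\lambda2^t$, of which exactly one is bounded; under any other intervention the only trajectory is the prescribed constant.
Theorem~\ref{thm:symmetry} applies on the bounded sequences and shows that the model $Y=-F$ is an exact transformation of $\M_X$.
Yet every trajectory with $\lambda\neq0$ diverges.
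\end{example}

Neither Banach's theorem nor the series $\sum_{t\geq0}A^t$ applies to this update, so the symmetry argument is not a disguised form of either.
Finally, Theorem~\ref{thm:main} needs some condition on the norm.

\begin{example}\label{ex:norm}
Let $A=\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$.
Since $A^2=0$, the norm $\|v\|'=\|v\|_2+2\|Av\|_2$ satisfies $\|Av\|'\leq\frac12\|v\|'$.
But $A_{11}=1$, so $\M_Y$ is not defined.
Moreover, holding the second coordinate at zero gives $x_{t+1}^1=x_t^1+e^1$, which diverges whenever $e^1\neq0$.
\end{example}

\section{DISCUSSION AND FUTURE WORK}\label{sec:discussion}

The proof in~\citep{rubenstein} shows that contractions remain contractions after a translation and after fixing coordinates, applies Banach's theorem to produce a limit, and then compares the equations for that limit with those of $\M_Y$.
The series method replaces Banach's theorem by the convergence and evaluation of a matrix series.

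Theorem~\ref{thm:symmetry} keeps only the comparison of equations, and shows that for a uniquely solvable process exactness is not a question of convergence.
Contraction serves to guarantee unique solvability and to make transients decay.
For these purposes Theorem~\ref{thm:transients} keeps one further ingredient of the original proof, the bound $\|PAv\|\leq q\|v\|$, and combines it with the invertibility of an injective square matrix.
Because the equilibrium is known before any limit is taken, no Cauchy sequence, infinite sum or appeal to completeness is needed.

The price is that the existence step in Theorem~\ref{thm:transients} uses linearity.
This is the setting of Theorem~\ref{thm:main}, but for non-linear contractions Banach's theorem remains the natural way to establish solvability.

Both arguments also rely on the noise being constant in time.
If it is drawn afresh at each step, a shift preserves the distribution of the equations rather than the equations themselves, and there are known obstructions to describing the state at a single time by an SEM~\citep{janzing}.
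It would be interesting to know which other features of a trajectory can then be shown by symmetry to give exact transformations.

\begin{thebibliography}{10}

\bibitem{beckers}
S.~Beckers and J.~Y. Halpern.
Abstracting causal models.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2019. arXiv:1812.03789.

\bibitem{bongers}
S.~Bongers and J.~M. Mooij.
From random differential equations to structural causal models: the stochastic case.
arXiv:1803.08784, 2018 version.

\bibitem{fisher}
F.~M. Fisher.
A correspondence principle for simultaneous equation models.
\emph{Econometrica}, 38(1):73--92, 1970.

\bibitem{hyttinen}
A.~Hyttinen, F.~Eberhardt, and P.~O. Hoyer.
Learning linear cyclic causal models with latent variables.
\emph{Journal of Machine Learning Research}, 13:3387--3439, 2012.

\bibitem{janzing}
D.~Janzing, P.~Rubenstein, and B.~Sch\"olkopf.
Structural causal models for macro-variables in time-series.
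arXiv:1804.03911, 2018.

\bibitem{lacerda}
G.~Lacerda, P.~Spirtes, J.~Ramsey, and P.~O. Hoyer.
Discovering cyclic causal models by independent components analysis.
In \emph{Uncertainty in Artificial Intelligence}, 2008. arXiv:1206.3273.

\bibitem{mooij}
J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf.
From ordinary differential equations to structural causal models: the deterministic case.
In \emph{Uncertainty in Artificial Intelligence}, 2013. arXiv:1304.7920.

\bibitem{rubenstein}
P.~K. Rubenstein, S.~Weichwald, S.~Bongers, J.~M. Mooij, D.~Janzing, M.~Grosse-Wentrup, and B.~Sch\"olkopf.
Causal consistency of structural equation models.
In \emph{Uncertainty in Artificial Intelligence}, 2017. arXiv:1707.00819.

\bibitem{saha}
S.~Saha, D.~V. Rathore, and U.~Garain.
Cyclic counterfactuals under shift-scale interventions.
arXiv:2510.25005, 2025.

\bibitem{sethuraman}
M.~G. Sethuraman and F.~Fekri.
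RECLAIM: Cyclic causal discovery amid measurement noise.
arXiv:2603.20585, 2026.

\end{thebibliography}

\appendix

\section{PROOF FOR SECTION~\ref{sec:transformations}: CAUSAL CONSISTENCY}\label{app:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
By surjectivity, $\omega(i_0)=\nulli$ for some $i_0\in\I_X$.
Since $\nulli\leq_X i_0$, we have $\omega(\nulli)\leq_Y\nulli$, that is, $\omega(\nulli)=\nulli$.
Applying $\omega$ to the chain $\nulli\leq_X i\leq_X j$ therefore gives the lower row of the diagram.
The three vertical arrows are instances of \eqref{eq:exact}.
\end{proof}

\end{document}
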